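# Linear Quadratic Synchronization of Multi-Agent Systems: The Price of Agreeing on Few Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the distributed optimization approach to linear quadratic synchronization, the agents agree on one synchronization state and then solve separate tracking problems. This paper determines how well such a design can do when $N$ controllable heterogeneous agents agree once on $r$ real numbers, which depend continuously on their initial states. Performance is the worst-case ratio to the centralized optimum of the infinite-horizon cost that sums squared inputs and squared deviations from the network average. The agent models are known at the design stage. For first-order agents, the best ratio is $\Theta(N^{1/(2r)})$, with absolute constants and no restriction on the poles or on the spread of the gains. Hence about $\ln N/(2\ln\gamma)$ numbers are necessary and sufficient for a fixed ratio $\gamma>1$. For agents of order $n\ge2$, no finite ratio can be guaranteed with $r\le(n-1)(N-1)$, whereas $r=n(N-1)$ gives exact optimality. The upper bound for first-order agents rests on a determinant inequality for Riccati solutions that involves only the number of agents.

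**Index Terms**—Synchronization; Heterogeneous Systems; Linear Quadratic Control; Performance Limits.

## I. Introduction

Linear quadratic synchronization balances the disagreement in a network against the control energy spent on removing it. For identical agents, the structure of optimal and suboptimal controllers is well understood [2]–[4]. For heterogeneous agents, the centralized problem has the order of the whole network, so it is usual to let the agents agree on a reference and track it individually. The internal model principle [5] describes the references that permit asymptotic synchronization, and suboptimal $H_2$ designs of this type are given in [6].

Wang, Duan, Wang and Chen [1] made the reference a decision variable. Their agents use the alternating direction method of multipliers (ADMM) to select a constant state $z\in\mathbb R^n$, and each input then follows from a Riccati recursion of single-agent order. The method is evaluated in [1, Table I] by a relative cost, which penalizes only inputs and differences between agents. Joint optimization of the inputs and the consensus state has since been developed for constrained predictive control [7]. These works do not bound the loss in relative cost caused by agreeing on only $n$ numbers.

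Related questions have been studied in other settings. Madjidian and Mirkin [8] showed that one shared average suffices for the optimal coordination of identical agents, and named heterogeneous agents as a further direction. The loss caused by a limited communication radius is bounded in [9], [10]. In matrix analysis, low-rank corrections of Sylvester solutions and matrix square roots have rapidly decaying singular values [11], [12], at a rate that deteriorates with the spread of the spectrum. Such estimates are not uniform over agents with arbitrarily different time scales.

Motivated by this gap, the present paper studies the best worst-case ratio $\Gamma_n(N,r)$ for $N$ agents of order $n$ that agree once on $r$ continuously chosen numbers. There are three contributions.

1. For all controllable first-order agents, an explicit algorithm gives $\Gamma_1(N,r)\le(308\sqrt N)^{1/r}$. For single integrators, the constant 308 can be replaced by 1.
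2. Already for single integrators, $\Gamma_1(N,r)\ge\big(\sqrt N/(e(r+1))\big)^{1/r}$. This covers nonlinear agreement rules and local controllers that do not track a reference at all.
3. For $n\ge2$, $\Gamma_n(N,r)=\infty$ whenever $r\le(n-1)(N-1)$. Thus the order reduction of [1] admits no uniform guarantee in relative cost, however the agreed state and the local controllers are redesigned, once there are three agents.

Section II formulates the problem. Section III gives the algorithm, and Section IV proves the lower bounds. Examples and conclusions follow in Sections V and VI. The determinant inequality is proved in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean or $\ell^2$ norm, $\mathbf 1$ is the vector of ones, and $S[z]=z^TSz$ for a symmetric matrix or operator $S$.

## II. Preliminaries and Problem Formulation

Consider $N\ge2$ agents
$$x_i(k+1)=A_ix_i(k)+B_iu_i(k),\qquad x_i(k)\in\mathbb R^n,\tag{1}$$
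with every pair $(A_i,B_i)$ controllable. Let $X=\mathrm{col}\{x_1(0),\dots,x_N(0)\}$, and let $U$ collect the input sequences. For a reference sequence $z$, define
$$J(U,z)=\sum_{k\ge0}\sum_{i=1}^N\left(\|x_i(k)-z(k)\|^2+\|u_i(k)\|^2\right).\tag{2}$$
Positive definite input weights can be absorbed into the $B_i$. With $z$ constant and a finite horizon, (2) is the functional of [1] with identity state weights.

The best $z(k)$ is the average state, and the resulting value $J(U)=\min_zJ(U,z)$ is called the *relative cost*. Put
$$J^\star(X)=\min_UJ(U),\qquad J_0(X)=\min_UJ(U,0).$$
Thus $J^\star$ is the centralized optimum, and $J_0$ is the cost of $N$ separate regulators.

The following standard facts are used [13]. For a controllable system with a positive semidefinite state weight and a positive definite input weight, the optimal trajectory exists and is linear in the initial state. The optimal cost is a quadratic form, and it is the increasing limit of the optimal values of the truncated costs. Under detectability, the optimal state decays exponentially.

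An *$r$-parameter scheme* consists of a continuous map $\theta:\mathbb R^{nN}\to\mathbb R^r$ and arbitrary maps $\mu_i$ that produce the input sequences
$$u_i=\mu_i\big(x_i(0),\theta(X)\big).\tag{3}$$
All these maps may depend on the models of all agents. Since (1) is deterministic, (3) includes local feedback. The *ratio* of a scheme is the least $\gamma\ge1$ such that $J(U)\le\gamma J^\star(X)$ for all $X$, and is $\infty$ if there is no such $\gamma$.

**Problem 1.** For $r\ge1$, determine
$$\Gamma_n(N,r)=\sup_{\text{networks (1)}}\ \inf_{r\text{-parameter schemes}}\ \text{ratio}.$$

**Remark 1.** On its finite horizon, the solution computed in [1] is an $n$-parameter scheme with $\theta=z$. No restriction is placed here on the communication used to compute $\theta$. Continuity only prevents $X$ from being encoded in the digits of one number.

The relative cost of [1, Table I] uses the error $(\mathcal L\otimes I_n)\,\mathrm{col}\{x_i(k)\}$, where $\mathcal L$ is the graph Laplacian. It coincides with $J(U)$ for the complete graph with edge weights $1/N$. For any other fixed connected undirected graph, the two costs are within constant factors of each other.

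## III. An Algorithm for First-Order Agents

Let $n=1$, and write $A_i=a_i\in\mathbb R$ and $B_i=b_i$. One may assume a single input and $b_i>0$. Let $J'$ be (2) without the error terms at $k=0$, which the inputs cannot influence. This cost depends on $X$ only through $y_i=a_ix_i(0)$. Regard $y\in\mathbb R^N$ as free data, with $x_i(1)=y_i+b_iu_i(0)$.

Let $\pi_iy_i^2$ be the least contribution of agent $i$ to $J'(U,0)$. Then $\pi_i>0$. In the coordinates $\eta_i=\sqrt{\pi_i}\,y_i$,
$$\min_UJ'(U,0)=\|\eta\|^2,\qquad\min_{U,z}J'(U,z)=P[\eta],\qquad0\le P\le I.$$
Let $p_1\le\dots\le p_N$ be the eigenvalues of $P$, with orthonormal eigenvectors $v_1,\dots,v_N$.

**Algorithm 1** ($r<N$).

1. Offline, compute the optimal reference $z_j$ for the data $\eta=v_j$, $j=1,\dots,r$.
2. Agree on $\theta_j=v_j^T\eta$, $j=1,\dots,r$.
3. Each agent minimizes its own part of $J'(U,z)$ for $z=\sum_j\theta_jz_j$.

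The vector $\theta$ is a sum of local $r$-vectors, so Step 2 is one average consensus on any connected undirected graph. The performance of the algorithm is governed by the next theorem, which is proved in the Appendix.

**Theorem 1.** For every network of controllable first-order agents,
$$p_2p_3\cdots p_N\ge\frac1{308\sqrt N}.$$
If $a_1=\dots=a_N=a$ with $|a|\ge1$, then $p_2p_3\cdots p_N\ge1/\sqrt N$.

**Remark 2.** The eigenvalue $p_1$ must be omitted, since it vanishes when the poles coincide. For all other directions together, the factor gained by coordination is $O(\sqrt N)$, whatever the time scales of the agents.

**Theorem 2.** For controllable first-order agents and $r<N$, Algorithm 1 has ratio at most $(308\sqrt N)^{1/r}$. For a common pole with $|a|\ge1$, its ratio is at most $N^{1/(2r)}$.

*Proof.* Write $\eta=\eta'+\eta''$, where $\eta'$ is the projection onto $\mathrm{span}\{v_1,\dots,v_r\}$. Add the optimal solution for $\eta'$, whose reference is $z$, to the separate regulators for $\eta''$, whose reference is zero.

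An optimal solution is orthogonal, in the bilinear form of $J'$, to every finite-cost trajectory and reference with zero initial data. The separate regulators for $\eta''$ differ from the optimal solution for $\eta''$ by such a pair. Hence the cross term in the cost of the sum is $2\eta'^TP\eta''=0$. Step 3 does at least as well as this sum, so
$$J'(U,z)\le P[\eta']+\|\eta''\|^2\le P[\eta]/p_{r+1}.$$
Replacing $z$ by the average state cannot increase the cost. Restoring the $k=0$ term adds the same nonnegative number to both costs. The ratio is therefore at most $1/p_{r+1}$. Finally,
$$p_{r+1}^r\ge p_2\cdots p_{r+1}\ge p_2\cdots p_N,$$
and Theorem 1 applies. ∎

## IV. Lower Bounds for Synchronization Control

Both lower bounds use agents that start at the origin and therefore learn about the others only through $\theta$. The antipodal argument below is the one used for nonlinear widths in [14].

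**Lemma 1.** Let $M<N$, and let $V$ be an $(r+1)$-dimensional space of initial states that vanish on the agents $i>M$. Suppose that $J_0(X)>\lambda J^\star(X)$ for all nonzero $X\in V$, where $\lambda>0$. Then every $r$-parameter scheme has ratio at least $(1-M/N)\lambda$. The same holds for the cost truncated at any sufficiently long finite horizon.

*Proof.* Consider a scheme of finite ratio $\gamma$. The Borsuk–Ulam theorem states that a continuous map from the $r$-sphere to $\mathbb R^r$ identifies two antipodal points. Hence $\theta(X)=\theta(-X)$ for some unit vector $X\in V$.

Let $U^\pm$ be the inputs produced from $\pm X$, and apply $U=(U^+-U^-)/2$ from $X$. By convexity, $J(U)\le\gamma J^\star(X)$. The agents $i>M$ have equal inputs in the two runs, so under $U$ they stay at zero. Their inputs also vanish, and
$$\sum_{i=1}^N\|x_i-\bar x\|^2=\sum_{i\le M}\|x_i\|^2-\frac1N\Big\|\sum_{i\le M}x_i\Big\|^2\ge\Big(1-\frac MN\Big)\sum_{i\le M}\|x_i\|^2,$$
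where $\bar x$ is the average state. Thus $J(U)\ge(1-M/N)J_0(X)$, which gives the claim.

Truncation decreases $J^\star$, and the truncated $J_0$ converges to $J_0$ uniformly on the unit sphere of $V$. The hypothesis therefore persists for long horizons. ∎

For the integrator $x(k+1)=x(k)+bu(k)$, the regulator cost is $\kappa x(0)^2$ with $b^2\kappa(\kappa-1)=1$. In particular,
$$\kappa\ge1/b.\tag{4}$$

**Theorem 3.** For all $N\ge2$ and $r\ge1$,
$$\left(\frac{\sqrt N}{e(r+1)}\right)^{1/r}\le\Gamma_1(N,r)\le\left(308\sqrt N\right)^{1/r}.\tag{5}$$
The lower bound holds even when all agents are single integrators with gains in $(0,1]$.

*Proof.* The upper bound is Theorem 2, since the case $r\ge N$ is trivial. For the lower bound, assume $N>(r+1)^2$, as otherwise there is nothing to prove. Put
$$q=\big(N/(r+1)^2\big)^{1/r}>1,\qquad M_{-1}=0,\qquad M_0=1,\qquad M_j=\lceil qM_{j-1}\rceil\quad(1\le j\le r).$$
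Then $M_r\le1+q+\dots+q^r\le N/(r+1)$. Set $M_{r+1}=N$. For $0\le j\le r+1$, group $j$ consists of the $n_j=M_j-M_{j-1}$ integrators with $M_{j-1}<i\le M_j$, all with gain $b_j=\epsilon^{r+1-j}$. Below, $\epsilon\to0$ with $N$ and $r$ fixed.

For $j\le r$, let $X_j$ equal $\xi_j=\sqrt{b_j/n_j}$ on group $j$ and zero elsewhere. By (4),
$$J_0\Big(\sum_jc_jX_j\Big)\ge\|c\|^2.$$

Put $\rho_0=q^{-1/2}$, and $\rho_j=\sqrt{M_{j-1}/M_j}\le q^{-1/2}$ for $1\le j\le r$. Let $\varphi_j(k)=(1-\rho_jb_j)^k$. From $X_j$, use the reference $z=(n_j/M_j)\xi_j\varphi_j$ and the following trajectories:

- the groups $l<j$ stay at zero;
- group $j$ follows $\xi_j\varphi_j$;
- the groups $l>j$ follow $z(k)-z(0)(1-b_l)^k$, where $0^0=1$.

Each group $l>j$ costs $O(b_j/b_l)=O(\epsilon)$. The groups $l\le j$ together cost
$$\xi_j^2\left(\frac{n_jM_{j-1}}{M_j}+n_j\rho_j^2\right)\|\varphi_j\|^2\ \longrightarrow\ \frac{M_{j-1}}{2\rho_jM_j}+\frac{\rho_j}2\le q^{-1/2}.$$
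Their errors and inputs are fixed multiples of $\sqrt{b_j}\,\varphi_j$, and $\sqrt{b_jb_l}\,\varphi_j^T\varphi_l=O(\sqrt\epsilon)$ for $j\ne l$. Superposition therefore gives
$$J^\star\Big(\sum_jc_jX_j\Big)\le\big(q^{-1/2}+o(1)\big)\|c\|^2.$$
Lemma 1 with $M=M_r$ yields $\Gamma_1(N,r)\ge\frac r{r+1}\sqrt q\ge e^{-1/r}\sqrt q$, which is the left side of (5). ∎

**Remark 3.** By (5), $\Gamma_1(N,r)/N^{1/(2r)}$ always lies between $1/(2e)$ and $308$. For fixed $\gamma>1$, the least $r$ with $\Gamma_1(N,r)\le\gamma$ is
$$\frac{\ln N}{2\ln\gamma}+O_\gamma(\ln\ln N).$$

One additional state per agent changes the answer completely.

**Theorem 4.** Let $n\ge2$ and $N\ge2$. Then $\Gamma_n(N,r)=\infty$ for $r\le(n-1)(N-1)$, and $\Gamma_n(N,r)=1$ for $r\ge n(N-1)$.

*Proof.* If $\theta$ lists the differences $x_i(0)-x_1(0)$, every agent recovers $X$ and applies its optimal input. This proves the second claim.

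For the first, it suffices to take $r=L=(n-1)(N-1)$. Distribute the labels $l=1,\dots,L$ among the first $N-1$ agents, $n-1$ to each. Such an agent has a state $y_i$ and a state $\xi_l$ for each of its labels, with
$$y_i(k+1)=y_i(k)+\sqrt\epsilon\,u_i(k),\qquad\xi_l(k+1)=(1+l\epsilon)\xi_l(k)+\epsilon^2y_i(k).\tag{6}$$
Its eigenvalues are distinct and every left eigenvector has a nonzero $y_i$-component, so it is controllable. Let $A_N=B_N=I_n$.

For $c\in\mathbb R^{L+1}$, the sequences
$$y_i(k)=y(k):=\sqrt\epsilon\sum_{j=1}^{L+1}c_j(1-j\epsilon)^k,\qquad\xi_l(k)=-\epsilon^{3/2}\sum_{j=1}^{L+1}\frac{c_j}{l+j}(1-j\epsilon)^k$$
solve (6) for suitable inputs. Let $X_c$ consist of their initial values, with $x_N(0)=0$. Take $z=\mathrm{col}\{y,0\}$, and let agent $N$ follow $z$ from $k=1$ on. The inputs and the initial error of agent $N$ cost $O(\epsilon)\|c\|^2$, and the $\xi_l$ cost $O(\epsilon^2)\|c\|^2$. Hence
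$$J^\star(X_c)=O(\epsilon)\|c\|^2.$$

Now consider any trajectory from $X_c$ with $J(U,0)<\infty$. It has $\xi_l(k)\to0$, so (6) forces
$$\sum_{k\ge0}(1+l\epsilon)^{-k-1}y_i(k)=\epsilon^{-1/2}\phi(l),\qquad\phi(t):=\sum_j\frac{c_j}{t+j}.$$
The Cauchy–Schwarz inequality gives $\|y_i\|^2\ge2\phi(l)^2$. Moreover, (4) gives $J_0(X_c)\ge\sqrt\epsilon\,(\sum_jc_j)^2$.

If $\sum_jc_j=0$, the numerator of $\phi$ has degree at most $L-1$. If in addition $\phi(1)=\dots=\phi(L)=0$, then $\phi\equiv0$ and $c=0$. These $L+1$ linear forms are thus independent, and they do not depend on $\epsilon$. It follows that $J_0(X_c)\ge C\sqrt\epsilon\,\|c\|^2$ for some $C>0$ independent of $\epsilon$.

In particular, the $X_c$ form a space of dimension $L+1$. Lemma 1 with $M=N-1$ shows that every $L$-parameter scheme has ratio $\Omega(\epsilon^{-1/2})$. Letting $\epsilon\to0$ completes the proof. ∎

## V. Examples

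### A. A Homogeneous System

For identical agents, the average input is zero at the optimum, and the optimal input of agent $i$ is a regulator acting on $x_i(k)-A^k\bar x(0)$. Thus $\theta=\bar x(0)$ attains ratio 1 with $r=n$, in agreement with the structure found in [8]. The losses in Theorems 3 and 4 are caused by heterogeneity.

### B. Heterogeneous Systems

For single integrators and $r=1$, the reference of Algorithm 1 is a constant, as in [1], chosen here to minimize $J'$. Its ratio is at most $\sqrt N$, and no one-parameter scheme can guarantee less than $\sqrt N/(2e)$. A constant synchronization state is therefore order-optimal for this class, although its worst-case loss grows with $N$. For $N=10^6$ integrators, ten parameters guarantee ratio 2 by Theorem 2, while five cannot by Theorem 3.

For three second-order agents, the size of the first example in [1], take
$$A_i=\begin{bmatrix}1&0\\ \epsilon^2&1+i\epsilon\end{bmatrix},\quad B_i=\begin{bmatrix}\sqrt\epsilon\\0\end{bmatrix}\quad(i=1,2),\qquad A_3=B_3=I_2.$$
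By the proof of Theorem 4, every two-parameter scheme has ratio $\Omega(\epsilon^{-1/2})$. This holds on any fixed connected graph and for all sufficiently long horizons. In particular it applies to the solution of [1], although that solution is exactly optimal for its own constant-reference functional.

## VI. Conclusions

The worst-case price of agreeing once on $r$ continuously chosen numbers is $\Theta(N^{1/(2r)})$ for controllable first-order agents. For agents of order $n\ge2$, the least $r$ that gives a finite guarantee lies between $(n-1)(N-1)+1$ and $n(N-1)$. Its exact value for $N\ge3$ is left open. The upper bounds concern the infinite horizon and use all agent models offline. Protocols that keep communicating during the motion are outside the model.

## Appendix: Proof of Theorem 1

Sequences are now indexed by $k\ge1$, and $\delta$ is the first unit vector of $\ell^2$. Define
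$$(T_0z)(k)=z(k-1)+z(k+1)\quad\text{with }z(0)=0,\qquad T_1=T_0+\delta\delta^T.$$
Both operators are symmetric with spectrum $[-2,2]$. For a rational function $\phi$ without poles in this interval, put $\hat\phi_j=\frac1\pi\int_0^\pi\phi(2\cos\omega)\cos(j\omega)\,d\omega$. Odd and even reflection give
$$\phi(T_0)_{kl}=\hat\phi_{k-l}-\hat\phi_{k+l},\qquad\phi(T_1)_{kl}=\hat\phi_{k-l}+\hat\phi_{k+l-1}.\tag{7}$$
The difference of these operators has finite rank. All determinants below are of finite-rank perturbations of the identity.

The following lemma comes from a Szegő-type identity for Toeplitz-plus-Hankel operators (cf. [15]). A proof is included for completeness.

**Lemma 2.** If $W$ is rational, finite and positive on $[-2,2]$, then
$$\det\big(W(T_1)^{-1}W(T_0)\big)\le\Big(\max_{[-2,2]}W\big/W(2)\Big)^{1/2}.$$

*Proof.* By (7), $\mathrm{tr}\,(\phi(T_0)-\phi(T_1))=-\sum_{j\ge1}\hat\phi_j=\frac12(\hat\phi_0-\phi(2))$. For $W_v=1-v+vW$, the derivative in $v$ of $\ln\det(W_v(T_1)^{-1}W_v(T_0))$ is this trace with $\phi=\partial_v\ln W_v$. Integration over $0\le v\le1$ shows that the logarithm of the determinant equals
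$$\frac12\left(\frac1\pi\int_0^\pi\ln W(2\cos\omega)\,d\omega-\ln W(2)\right).\qquad∎$$

*Proof of Theorem 1.*

**Step 1: a common pole with $|a|\ge1$.** Order the numbers $\omega_i=b_i^2$ increasingly. The Riccati equation shows that $\pi_i=\pi(\omega_i)$, where
$$\omega=\frac1\pi-\frac1{1+a^2\pi}.$$
Thus $\pi(\omega)$ decreases. Since
$$\omega\pi=1-\frac\pi{1+a^2\pi},\qquad\omega\pi^2=\frac{\pi}{1+a^2\pi}\big(1+(a^2-1)\pi\big),$$
the function $\omega\pi(\omega)$ increases and $\chi(\omega)=\sqrt\omega\,\pi(\omega)$ decreases.

Let $\nu_2\le\dots\le\nu_N$ be the eigenvalues of the compression of $\mathrm{diag}\{\omega_i\}$ to $\mathbf 1^\perp$. By interlacing, $\nu_j\le\omega_j$. Also $\prod_j\nu_j=(S/N)\prod_i\omega_i$, where $S=\sum_i1/\omega_i$.

A singular value decomposition splits the disagreement dynamics into scalar regulators with squared gains $\nu_j$. As a form in $y$, the optimal cost therefore has kernel $\mathbb R\mathbf 1$ and nonzero eigenvalues $\pi(\nu_j)$. Taking the trace of the adjugate of $P$ gives
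$$\prod_{j\ge2}p_j=\frac{\prod_{j\ge2}\pi(\nu_j)}{\prod_i\pi(\omega_i)}\cdot\frac{\sum_i\pi(\omega_i)}N\ge\frac{\sqrt{N/S}}{\chi(\omega_1)}\cdot\frac{\omega_1\pi(\omega_1)S}N=\sqrt{\frac{\omega_1S}N}\ge\frac1{\sqrt N}.$$

**Step 2: operator form in the remaining cases.** The disagreement system is now detectable, so one may restrict attention to $z\in\ell^2$.

Put $d_i=1+a_i^2+b_i^2$. Define $g_i>0$ by $d_i=1/g_i+a_i^2g_i$ and $|a_i|g_i<1$. Then $b_i^2=(1-g_i)(1-a_i^2g_i)/g_i$, so $g_i<1$ and $a_i^2g_i<1$. Set
$$s_i=a_ig_i,\qquad f_i(k)=s_i^{k-1},\qquad h_i=\sqrt{g_i-s_i^2}\,f_i,\qquad\beta_i=\frac{1-a_i}{1-s_i},$$
$$w_i(t)=1-\frac{b_i^2}{d_i-a_it}=g_i\frac{1+a_i^2-a_it}{1+s_i^2-s_it},\qquad W=\sum_iw_i.$$
Each $w_i$ is concave on $[-2,2]$. It vanishes there only if $a_i=\pm1$ and $t=2a_i$, so $W>0$. Direct substitution gives
$$(d_i-a_iT_0)^{-1}\delta=g_if_i,\qquad(d_i-a_iT_1)^{-1}\delta=\frac{g_i}{1-s_i}f_i.\tag{8}$$

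The input cost of agent $i$ is $b_i^{-2}\big((1+a_i^2-a_iT_0)[x_i]-2y_ix_i(1)+y_i^2\big)$. Adding $\|x_i-z\|^2$ and minimizing over $x_i$ yields $\pi_i=(1-g_i)/b_i^2$ and the value
$$w_i(T_0)[z]-2\eta_ih_i^Tz+\eta_i^2.$$
With $H=[h_1,\dots,h_N]$, $K=HH^T$ and $D_0=W(T_0)$, it follows that
$$P=I-H^TD_0^{-1}H,\qquad\det P=\det\big(D_0^{-1}(D_0-K)\big),\qquad p_1D_0\le D_0-K.\tag{9}$$

Three reductions are now possible.

- If $|a_i|>1$, replace $(a_i,b_i)$ by $(1/a_i,b_i/|a_i|)$. This preserves $w_i$ and $s_i$, and multiplies $g_i$ by $a_i^2$. It increases $K$, so no $p_j$ increases.
- By continuity, assume that all $|a_i|<1$ and that the $a_i$ are not all equal. Zero cost then requires $y=0$, so $p_1>0$.
- Changing the signs of all $a_i$ preserves $P$, by the substitution $x_i(k)\mapsto(-1)^{k-1}x_i(k)$. Hence assume $W(2)\le W(-2)$.

Define
$$m=W(2)=\sum_ig_i\beta_i^2,\qquad\bar g=\max_ig_i,\qquad\varepsilon=\sqrt{m/\bar g}.$$
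Concavity gives $W\ge m$. Since $\max\{w_i(2),w_i(-2)\}\ge g_i$, one has $W(-2)\ge\bar g$. Also $|1-a_i\zeta|\le2|1-s_i\zeta|$ for $|\zeta|=1$, so $w_i\le4g_i$ and $W\le4N\bar g$.

Let $D_1=W(T_1)$. The resolvent identity and (8) give $w_i(T_0)-w_i(T_1)=(1-\beta_i)h_ih_i^T$. Therefore
$$D_0-K=D_1-E,\qquad E=\sum_i\beta_ih_ih_i^T\ge0.\tag{10}$$
The eigenvalues $\alpha_1\ge\alpha_2\ge\cdots$ of $D_1^{-1}E$ lie in $[0,1)$. By (9), (10) and Lemma 2,
$$\prod_{j\ge1}p_j\ge\frac\varepsilon{2\sqrt N}\prod_{j\ge1}(1-\alpha_j).\tag{11}$$

**Step 3: a bound on $\mathrm{tr}(D_1^{-1}E)$.** Put
$$\psi=D_1^{-1}\delta,\qquad\tau_i=mf_i^T\psi,\qquad\sigma_i=m(1-s_i)D_1^{-1}[f_i].$$
By (8), $f_i=\phi_i(T_1)\delta$ with $\phi_i(t)=(1-s_i)/(1+s_i^2-s_it)>0$. Also $0<m/W\le1$, and $\phi_i\le1/(1-s_i)$ when $s_i\ge0$. The spectral theorem gives
$$0\le\tau_i\le1,\qquad0\le\sigma_i\le\frac1{1+s_i},\qquad\sigma_i\le\tau_i\ \text{ if }a_i\ge0.\tag{12}$$
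Since $g_i-s_i^2=g_i(1-s_i)(1+s_i\beta_i)$,
$$m\,\mathrm{tr}(D_1^{-1}E)=\sum_ig_i\beta_i(1+s_i\beta_i)\sigma_i.\tag{13}$$

Let $\Omega:\ell^1\to\ell^\infty$ be the operator $(\Omega z)(k)=\sum_{l\ge k}z(l)$. A direct calculation gives $T_1\Omega-\Omega T_1=-\delta\delta^T$. The resolvents $(d_i-a_iT_1)^{-1}$ are bounded on both spaces because $d_i>2|a_i|$. Hence, by (8),
$$D_1\Omega-\Omega D_1=\sum_ic_if_if_i^T,\qquad c_i=\frac{a_ib_i^2g_i^2}{(1-s_i)^2}=g_i(1-\beta_i)(1+s_i\beta_i).$$
By (7), $\psi\in\ell^1$ and $\sum_k\psi(k)=1/m$. Evaluating the last identity at $\psi$ gives $\sum_ic_i(f_i^T\psi)^2=1/m-\psi(1)$. As $\psi(1)=D_1^{-1}[\delta]>0$,
$$\sum_ic_i\tau_i^2\le m.\tag{14}$$

It is claimed that, for every agent and with the index suppressed,
$$\beta(1+s\beta)\sigma-\tfrac12(1-\beta)(1+s\beta)\tau^2\le\tfrac98\beta^2.\tag{15}$$
If $a<0$, then $\beta>1$ and $0<1+s\beta\le1+s$. By (12), the left side is at most $\beta+(\beta-1)/2$, which is at most $\frac98\beta^2$ because $(3\beta-2)^2\ge0$.

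If $a\ge0$, then $\beta\le1$, and $\tau$ may be replaced by $\sigma$. Put $v=s/(1+s)$, so that $s\sigma\le v$, $(1-s)\sigma\le1-2v$ and $\sigma\le1-v$. Using $(1-\beta)(1+s\beta)=1-(1-s)\beta-s\beta^2$, the left side is at most
$$\left(\tfrac32-v\right)\beta\sigma-\tfrac12\sigma^2+\left(\tfrac32v-\tfrac12v^2\right)\beta^2\le\left[\tfrac12\left(\tfrac32-v\right)^2+\tfrac32v-\tfrac12v^2\right]\beta^2=\tfrac98\beta^2.$$
This proves (15).

Multiply (15) by $g_i$, sum, and use (13) and (14). The result is $\sum_j\alpha_j\le13/8$, and so $\alpha_2\le13/16$. Since $-\ln(1-\alpha)\le\alpha/\sqrt{1-\alpha}$,
$$-\sum_{j\ge2}\ln(1-\alpha_j)\le\frac{13/8-\alpha_2}{\sqrt{1-\alpha_2}}\le\frac{13}{4\sqrt3}<\ln7.\tag{16}$$

**Step 4: $p_1\le7\varepsilon$.** Since $p_1\le1$, assume $\varepsilon<1/2$. Agents with $a_i<0$ have $g_i\le m<\bar g$, so $\bar g$ is attained in $\mathcal I=\{i:a_i\ge0\}$. Put
$$F=\sum_{i\in\mathcal I}\frac{g_i}{1-s_i},\qquad\Delta=\min_{i\in\mathcal I}(1-s_i).$$
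Then $F\Delta\ge\bar g/2$. Indeed, if $\Delta\le1/2$, the minimizing agent has $g_i\ge s_i\ge1/2$. Otherwise, use $F\ge\bar g$.

Next, $-w_i'(2)=c_i/(1-s_i)^2$, with $c_i\le g_i$ on $\mathcal I$ and $c_i<0$ elsewhere. Concavity gives $W(t)\le m+(2-t)F/\Delta$. Take $z(k)=(1-\varepsilon\Delta)^{k-1}$. Using $(2-T_1)[z]=\sum_k(z(k+1)-z(k))^2$, one obtains
$$D_1[z]\le\frac m{\varepsilon\Delta}+\varepsilon F\le3\varepsilon F,\qquad K[z]\ge\sum_{i\in\mathcal I}\frac{g_i(1-a_is_i)}{(1-s_i+s_i\varepsilon\Delta)^2}\ge\frac F{(1+\varepsilon)^2}\ge\frac49F.$$
By (9) and (10),
$$p_1K\le p_1D_0\le D_1-E\le D_1.\tag{17}$$
Hence $p_1\le27\varepsilon/4\le7\varepsilon$.

**Step 5: comparison of $p_1$ and $1-\alpha_1$.** Concavity gives $W(t)\ge\frac m4(2+t)+\frac{\bar g}4(2-t)$. Thus, for every $z\in\ell^2$,
$$D_1[z]\ge\sum_k\left[\frac m4\big(z(k+1)+z(k)\big)^2+\frac{\bar g}4\big(z(k+1)-z(k)\big)^2\right]\ge\frac{\sqrt{m\bar g}}2\sum_k\big|z(k+1)^2-z(k)^2\big|\ge\frac m{2\varepsilon}\|z\|_\infty^2.$$

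If $|s_i|\ge1/2$, then $g_i\ge1/2$ and $\beta_i\le\sqrt{2m}\le4\varepsilon$. If $|s_i|<1/2$, use $\beta_i\le4\varepsilon+\beta_i^2/(16\varepsilon)$ together with $(h_i^Tz)^2\le4g_i\|z\|_\infty^2$. Summation gives
$$E[z]\le4\varepsilon K[z]+\frac m{4\varepsilon}\|z\|_\infty^2\le4\varepsilon K[z]+\tfrac12D_1[z].$$
By (17) and Step 4,
$$\tfrac12D_1\le(D_1-E)+4\varepsilon K\le\left(1+\frac{4\varepsilon}{p_1}\right)(D_1-E)\le\frac{11\varepsilon}{p_1}(D_1-E).$$
Therefore $1-\alpha_1\ge p_1/(22\varepsilon)$. Substituting this and (16) into (11), and dividing by $p_1$, gives
$$\prod_{j\ge2}p_j\ge\frac1{2\cdot7\cdot22\,\sqrt N}=\frac1{308\sqrt N}.\qquad∎$$

## References

[1] Q. Wang, Z. Duan, J. Wang, and G. Chen, "Linear quadratic synchronization of multi-agent systems: A distributed optimization approach," arXiv:1805.02331, 2018.

[2] Y. Cao and W. Ren, "Optimal linear-consensus algorithms: An LQR perspective," *IEEE Trans. Syst., Man, Cybern. B*, vol. 40, 2010.

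[3] J. M. Montenbruck, G. S. Schmidt, G. S. Seyboth, and F. Allgöwer, "On the necessity of diffusive couplings in linear synchronization problems with quadratic cost," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[4] J. Jiao, H. L. Trentelman, and M. K. Camlibel, "A suboptimality approach to distributed linear quadratic optimal control," arXiv:1803.02682, 2018.

[5] P. Wieland, R. Sepulchre, and F. Allgöwer, "An internal model principle is necessary and sufficient for linear output synchronization," *Automatica*, vol. 47, 2011.

[6] J. Jiao, H. L. Trentelman, and M. K. Camlibel, "$H_2$ suboptimal output synchronization of heterogeneous multi-agent systems," arXiv:2006.09251, 2020.

[7] N. Bai, T. Liu, Q. Wang, and Z. Duan, "Distributed model predictive control for optimal consensus of constrained heterogeneous multi-agent systems," arXiv:2608.28180, 2026.

[8] D. Madjidian and L. Mirkin, "Distributed control with low-rank coordination," arXiv:1310.1025, 2013.

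[9] S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," arXiv:2204.05551, 2022.

[10] C. Zhou and J. Matias, "Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis," arXiv:2610.11699, 2026.

[11] B. Beckermann and A. Townsend, "On the singular values of matrices with displacement structure," *SIAM J. Matrix Anal. Appl.*, vol. 38, 2017.

[12] S. Shmueli, P. Drineas, and H. Avron, "Low-rank updates of matrix square roots," arXiv:2201.13156, 2022.

[13] P. Lancaster and L. Rodman, *Algebraic Riccati Equations*. Oxford University Press, 1995.

[14] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, vol. 63, 1989.

[15] E. L. Basor and T. Ehrhardt, "Asymptotic formulas for determinants of a sum of finite Toeplitz and Hankel matrices," *Math. Nachr.*, vol. 228, 2001.
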